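# MAXIMIZING TWO-PARAMETER OBJECTIVES OVER MATROIDS WITH A RATIONAL SUBSTITUTE FOR THE LOGARITHM

Claude

*Autonomous unpublished manuscript*

Let each element $i$ of a matroid, given by an independence oracle, carry rational numbers $a_i$ and $b_i$. Hassin and Tamir showed that a convex polynomial in $\sum a_i$ and $\sum b_i$ can be maximized over the bases in polynomial time, and in strongly polynomial time if its degree is at most three. They also gave strongly polynomial algorithms for three objectives involving products of positive weights, among them the reliability/cost ratio. We give one short, elementary proof of all these results, with no restriction on the degree. The logarithms of the weights are replaced by rational numbers that satisfy the same tangent inequality. After this replacement, $O(n^2)$ runs of the greedy algorithm find an exact optimum, where $n$ is the number of elements.

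*Key words.* Matroids, greedy algorithm, strongly polynomial algorithms.

## 1. Introduction.

Let $M$ be a matroid of positive rank on $N=\{1,\dots,n\}$, given by an independence oracle, and let $\beta$ be its family of bases. Given rationals $a_i,b_i$, $i\in N$, write

$$A(S)=\sum_{i\in S}a_i,\quad B(S)=\sum_{i\in S}b_i,\quad P(S)=\prod_{i\in S}a_i,\quad Q(S)=\prod_{i\in S}b_i .$$

The first problem studied by Hassin and Tamir [HT] is

$$\max_{S\in\beta}\ g(A(S),B(S)), \tag{1.1}$$

where $g$ is a convex polynomial, specified by the full list of its rational coefficients up to its degree. The other three involve products:

$$\max_{S\in\beta}\ \{A(S)+Q(S)\},\qquad b_i>0, \tag{1.2}$$

$$\max_{S\in\beta}\ \{P(S)+Q(S)\},\qquad a_i,b_i>0, \tag{1.3}$$

$$\max_{S\in\beta}\ Q(S)/A(S),\qquad a_i,b_i>0. \tag{1.4}$$

For a graphic matroid, (1.4) is the minimal cost/reliability ratio spanning tree problem. The main result of [HT] is that (1.1) is solvable in polynomial time, and that (1.2)–(1.4), as well as (1.1) up to degree three, are solvable in strongly polynomial time in the sense of [GLS].

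There is a classical approach to (1.1), going back to [C, G] and recalled in [HT, §1]. One runs the greedy algorithm on the $O(n^2)$ orders produced by linear combinations of $a$ and $b$, and keeps the best base. Onn [O] extended it, using zonotopes, to any convex function of a fixed number of sums; see also [OR, HLL]. Strong polynomiality of (1.1) in every degree is therefore known.

The difficulty lies in the products. Taking logarithms turns them into sums, but the greedy algorithm must then compare irrational weights. For (1.2) and (1.4) this leads to algorithms that are polynomial but not strongly polynomial [CAT]. For (1.3) it requires the sign of $\log x\log y-\log z\log w$, for which the authors of [HT] knew no polynomial test.

They therefore took a different route. They attach a tournament to each point of the plane, prove that a tournament has at most one locally optimal base, give an algorithm for finding that base, and enumerate the tournaments through a cell decomposition. For polynomial objectives they use algebraic cell decomposition, and they remove degeneracy by perturbation and root separation bounds. Their algorithm for (1.4) on a graph with $n$ edges takes $O(n^4)$ operations. Chang and Hsu [CH] later reduced this to $O(n^3)$ within the same framework.

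We show that the classical approach already handles the products. To compare a base with its neighbors, the only property of the logarithm that is needed is

$$\log b_j-\log b_i\le b_j/b_i-1\qquad (i,j\in N).$$

These finitely many inequalities also have a rational solution, which can be written down after sorting the $b_i$. Using it in place of the logarithms reduces each of (1.2)–(1.4) to the same enumeration as (1.1). The whole proof consists of an exchange argument, a sorting of crossing points, and a telescoping sum. It needs no tournaments, algebraic geometry, perturbation or nondegeneracy assumption.

The idea of testing an optimal base against single swaps is taken from [HT], and the exchange argument is the classical one for the greedy algorithm [GA, E]. Solving tangent inequalities at finitely many points is familiar from Afriat's theorem [A] and from cyclic monotonicity [R, §24]. What appears to be new is the use of such a solution as exact greedy weights for a product. Our aim is simplicity, and we do not improve the running time of [CH], whose full text was not available to us for comparison.

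Section 2 contains two facts about greedy bases, and §3 proves the main theorem. Section 4, which the main theorem does not need, derives the multiparameter extension and the general transformation scheme of [HT] from the same exchange argument.

## 2. Matroids and greedy bases.

DEFINITIONS. A *swap* of a base $S$ is a base $S-i+j$ with $i\in S$ and $j\notin S$.

For $w\in R^N$, scan $N$ by decreasing $w_i$, breaking ties by increasing index, and accept each element that keeps the accepted set independent. The result is the *greedy base* $G(w)$. It depends only on the signs of the differences $w_j-w_i$.

Let $F$ be any real function on $\beta$. Throughout, $S^*$ denotes a fixed base that maximizes $F$ and, subject to this, has the smallest index sum $\sum_{i\in S^*}i$.

**THEOREM 2.1.** *Let $w\in R^N$. Suppose that every swap $S'=S^*-i+j$ satisfies*

$$w_j>w_i\ \Rightarrow\ F(S')>F(S^*),\qquad w_j=w_i\ \Rightarrow\ F(S')\ge F(S^*). \tag{2.1}$$

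*Then $G(w)=S^*$.*

PROOF. Suppose that $T=G(w)\ne S^*$, and let $j$ be the first element scanned that lies in exactly one of $T$ and $S^*$. The elements accepted before $j$ lie in $S^*$, so if $j$ were in $S^*$ it would be accepted too. Hence $j\in T\setminus S^*$.

The circuit in $S^*+j$ is not contained in $T$, so it has an element $i\in S^*\setminus T$. Then $S'=S^*-i+j$ is a swap, and $j$ is scanned before $i$. Thus either $w_j>w_i$, or $w_j=w_i$ and $j<i$. By (2.1), $S'$ is better than $S^*$ in the first case, and is optimal with a smaller index sum in the second. Both contradict the choice of $S^*$. ∎

The *sample* of a finite set of numbers consists of these numbers, the midpoints of consecutive ones, the minimum minus 1, and the maximum plus 1. The sample of the empty set is $\{0\}$. For $u,v\in R^N$ and $\sigma\in\{-1,0,1\}$, let $C_\sigma$ be the sample of

$$\{\sigma(v_j-v_i)/(u_i-u_j)\ :\ u_i\ne u_j\}.$$

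Define the following list of $O(n^2)$ weight vectors:

$$W(u,v)=\{tu+\sigma v\ :\ \sigma\in\{-1,0,1\},\ t\in C_\sigma\}.$$

**LEMMA 2.2.** *For all real $p,q$ there is $w\in W(u,v)$ with $G(w)=G(pu+qv)$.*

PROOF. After positive scaling, $(p,q)=(t,\sigma)$ with $\sigma\in\{-1,0,1\}$. The sign of $t(u_j-u_i)+\sigma(v_j-v_i)$ does not depend on $t$ if $u_i=u_j$. Otherwise it depends only on whether $t$ is below, at, or above $\sigma(v_j-v_i)/(u_i-u_j)$. The sample $C_\sigma$ realizes every possible position of $t$ relative to these numbers. ∎

## 3. The optimization model.

We first construct the substitute for the logarithm. Let $b$ be a positive vector with distinct values $t_1<\dots<t_m$. Set

$$L(t_1)=0,\qquad L(t_{r+1})=L(t_r)+\frac{t_{r+1}-t_r}{t_r},\qquad \hat b_i=L(b_i). \tag{3.1}$$

For a positive vector $a$, define $\hat a$ in the same way from the values of $a$.

**LEMMA 3.1.** *For all $i,j\in N$, $\ \hat b_j-\hat b_i\le b_j/b_i-1$.*

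PROOF. Walk from $b_i$ to $b_j$ through consecutive values $t_r$. Each step changes $L$ by the signed length of the step divided by its lower endpoint. If the walk goes up, the lengths are positive and the divisors are at least $b_i$. If it goes down, the lengths are negative and the divisors are at most $b_i$. In both cases each change is at most the signed length divided by $b_i$. The signed lengths add up to $b_j-b_i$. ∎

Note that $\hat b$ need not be close to $\log b$. For example, the values $1,2,100$ become $0,1,50$.

**Algorithm 1.**

*Step 1.* Set $(u,v)=(a,b)$ for (1.1), $(u,v)=(a,\hat b)$ for (1.2) and (1.4), and $(u,v)=(\hat a,\hat b)$ for (1.3).

*Step 2.* Compute $G(w)$ for every $w\in W(u,v)$.

*Step 3.* Evaluate the original objective at these bases and return the best one.

**THEOREM 3.2.** *Algorithm 1 solves each of (1.1)–(1.4) in strongly polynomial time, with $O(n^2)$ runs of the greedy algorithm. In (1.1) the convex polynomial $g$ may have any degree.*

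PROOF. Let $F$ be the objective, and write $A,B,P,Q$ for the values at $S^*$. For a swap $S'=S^*-i+j$, put $\Delta=F(S')-F(S^*)$. In each case we exhibit a real linear combination $w$ of $u$ and $v$, the same for all swaps, that satisfies (2.1).

For (1.1), let $(p,q)=\nabla g(A,B)$ and $w=pa+qb$. By convexity,

$$\Delta\ \ge\ p(a_j-a_i)+q(b_j-b_i)\ =\ w_j-w_i .$$

For (1.2), let $w=a+Q\hat b$. By Lemma 3.1,

$$\Delta\ =\ (a_j-a_i)+Q\Big(\frac{b_j}{b_i}-1\Big)\ \ge\ w_j-w_i .$$

For (1.3), let $w=P\hat a+Q\hat b$. By Lemma 3.1,

$$\Delta\ =\ P\Big(\frac{a_j}{a_i}-1\Big)+Q\Big(\frac{b_j}{b_i}-1\Big)\ \ge\ w_j-w_i .$$

For (1.4), let $w=\hat b-a/A$. By Lemma 3.1,

$$\Delta\ =\ \frac{Q}{A(S')}\Big(\frac{b_j}{b_i}-1-\frac{a_j-a_i}{A}\Big)\ \ge\ \frac{Q}{A(S')}\,(w_j-w_i).$$

In every case $\Delta$ is at least a positive multiple of $w_j-w_i$, so (2.1) holds. By Theorem 2.1, $S^*=G(w)$. By Lemma 2.2, this base is generated in Step 2, and so Step 3 returns an optimal base.

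Steps 1 and 2 take $O(n^3\log n)$ arithmetic operations and comparisons, and $O(n^3)$ independence tests. Each evaluation in Step 3 takes $O(n)$ operations, plus $O(D^2)$ if $g$ has degree $D$. Each entry of $\hat a$ or $\hat b$ is a sum of fewer than $n$ terms $t_{r+1}/t_r-1$. Each listed weight is obtained from entries of $u$ and $v$ by a bounded number of operations. The objective values are formed directly from the input. Hence all numbers have polynomial size. ∎

For spanning trees of a connected graph with $n$ edges, each greedy run is Kruskal's algorithm. Problem (1.4) then takes $O(n^3\log n)$ operations in total.

## 4. Extensions and concluding remarks.

### 4.1. *Several parameters.*

Repeating the sampling step of Lemma 2.2 gives its analogue in any fixed dimension. This is the linear case of cylindrical decomposition [CO], and we include the proof.

**LEMMA 4.1.** *Fix $d$. Given $s$ rational linear forms on $R^d$, one can compute in strongly polynomial time a set of rational points on which the forms attain every sign vector that they attain on $R^d$.*

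PROOF. Use induction on $d$, the case $d=0$ being trivial. Write points as $(y,t)$ with $y\in R^{d-1}$. Each form either does not involve $t$, or is a nonzero multiple of $t-\rho(y)$ for a linear form $\rho$. Apply the induction hypothesis to the forms of the first kind together with all differences $\rho-\rho'$, which are at most $s^2$ forms in all. For each resulting $y$, output the points $(y,t)$ with $t$ in the sample of the numbers $\rho(y)$.

Given any $(y^*,t^*)$, some listed $y$ gives the forms of the first kind the same signs as $y^*$ does, and orders the $\rho$'s in the same way, ties included. Some sampled $t$ then has the same position among the $\rho(y)$ as $t^*$ has among the $\rho(y^*)$. Thus $(y,t)$ and $(y^*,t^*)$ have the same sign vector. The recursion has fixed depth, so the number of operations is polynomial in $s$ and all numbers have polynomial size. ∎

The next theorem contains the multiparameter result of [HT, §4.3] and also allows products.

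**THEOREM 4.2.** *Fix $d$, and let $a^1,\dots,a^d$ be rational weight vectors. For each $k$, let $X_k(S)$ be either $\sum_{i\in S}a^k_i$, or $\prod_{i\in S}a^k_i$ with $a^k$ positive. Let $g:R^d\to R$ be convex, nondecreasing in each product coordinate, and given by an oracle that compares its values at rational points. Then $g(X(S))$ can be maximized over $\beta$ in strongly polynomial oracle time.*

PROOF. Let $\gamma$ be a subgradient of $g$ at $X(S^*)$. By monotonicity, $\gamma_k\ge0$ in each product coordinate. Put $u^k=a^k$ and $\lambda_k=\gamma_k$ for a sum, and $u^k=\widehat{a^k}$ and $\lambda_k=\gamma_kX_k(S^*)$ for a product. Let $w=\sum_k\lambda_ku^k$. By Lemma 3.1, every swap $S'=S^*-i+j$ satisfies

$$g(X(S'))-g(X(S^*))\ \ge\ \gamma\cdot(X(S')-X(S^*))\ \ge\ w_j-w_i .$$

Hence $S^*=G(w)$ by Theorem 2.1. Apply Lemma 4.1 to the forms $\mu\mapsto\sum_k\mu_k(u^k_j-u^k_i)$. One of the listed points has the same sign vector as $\lambda$. It therefore suffices to compute $G(\sum_k\mu_ku^k)$ for each listed $\mu$ and keep the best base. ∎

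### 4.2. *General transformations.*

In [HT, §3], problems (1.2)–(1.4) illustrate a general scheme. There the weights may be irrational, but after a change of variables a polynomial decides whether a swap improves the objective. Theorem 2.1 covers this scheme as well, without strict convexity or nondegeneracy. We use the standard device of treating monomials as independent variables [YY].

**THEOREM 4.3.** *Fix $k$ and $D$. Let $z_1,\dots,z_n\in R^d$, let $g:R^d\to R$ be convex, and let $F(S)=g(\sum_{i\in S}z_i)$. Suppose we are given rational polynomials $h_{ij}$, $i\ne j$, in $k$ variables and of degree at most $D$, such that for some map $f:R^d\to R^k$ and all $z\in R^d$,*

$$g(z-z_i+z_j)>g(z)\iff h_{ij}(f(z))>0 .$$

*From the $h_{ij}$ and the independence oracle alone, one can list in strongly polynomial time a family of bases that contains a maximizer of $F$. Polynomially many comparisons of values of $F$ then identify a maximizer.*

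PROOF. Write $h_{ij}(x)=c_{ij}\cdot m(x)$, where $m(x)$ is the vector of all monomials of degree at most $D$. Its dimension is fixed. Apply Lemma 4.1 to the forms $\mu\mapsto c_{ij}\cdot\mu$. For each listed $\mu$, form the digraph on $N$ that has an arc $i\to j$ when $c_{ij}\cdot\mu\le0$. Let $w_i$ be the number of vertices reachable from $i$, including $i$, and output $G(w)$.

Let $z=\sum_{i\in S^*}z_i$, and consider a listed $\mu$ with the same sign vector as $m(f(z))$. Its digraph has the arc $i\to j$ exactly when $g(z-z_i+z_j)\le g(z)$. If $\gamma$ is a subgradient of $g$ at $z$, then $\gamma\cdot z_j\le\gamma\cdot z_i$ along every arc $i\to j$.

Let $S'=S^*-i+j$ be a swap. Since $S^*$ is optimal, $i\to j$ is an arc. Every vertex reachable from $j$ is then reachable from $i$, so $w_j\le w_i$. If $w_j=w_i$, the two reachable sets coincide, and $i$ is reachable from $j$. Hence $\gamma\cdot z_i\le\gamma\cdot z_j$, and

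$$F(S')\ \ge\ F(S^*)+\gamma\cdot(z_j-z_i)\ \ge\ F(S^*).$$

Thus (2.1) holds and $G(w)=S^*$. ∎

The list in Theorem 4.3 is polynomial for fixed $k$ and $D$, but may be much longer than the number of cells counted in [HT]. In return, no algebraic numbers are computed.

### 4.3. *Other models.*

As in [HT, §4.4], applying the above results to each truncation of $M$ solves the corresponding problems over the nonempty independent sets. The supplementary results of [HT] on nonmatroidal systems and on the hardness of minimization are not treated here.
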